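# How Proportional Is Equal Shares with Project Interactions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In participatory budgeting (PB), the value of a project may depend on which other projects are funded. Fairstein, Meir and Gal adapt the Method of Equal Shares to such interactions by running it on marginal utilities, over single projects (IES) or over bundles of interacting projects (PIES). They state that both methods remain proportional. We show that neither does, and ask what fraction of its entitlement a cohesive group is actually guaranteed.

The answer is $\gamma^*=0.5497\ldots$, the root of $\int_0^1x^{\gamma-1}e^{x-1}\,dx=1$. For monotone submodular utilities and arbitrary costs, IES gives some member of every cohesive group this fraction, up to one project. PIES does so for arbitrary non-decreasing interaction functions on a common partition, up to one interaction set. The guarantees hold for the entitlements of Fully Justified Representation (FJR). They are tight even for Extended Justified Representation with interactions, with equal costs and perfect substitutes. We also show that under additive utilities, the ordinary Method of Equal Shares approximates FJR up to one project with ratio exactly $1-1/e$.

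## 1 Introduction

Participatory budgeting lets the residents of a city decide which public projects to fund. Residents report preferences over a list of projects with known costs, and an aggregation method chooses a subset that fits the budget. A central requirement is proportionality: a group that agrees on what it wants should do about as well as it could with its own part of the money. For additive utilities, the Method of Equal Shares (ES) achieves this in the form of Extended Justified Representation (EJR) up to one project [12].

Utilities are often not additive. A resident who gets a small parking lot on her street may no longer care about a large one in the town center. Fairstein, Meir and Gal [3] therefore propose *Interaction Equal Shares* (IES), which updates marginal utilities after each purchase, and *Partition IES* (PIES), which also considers bundles. They extend EJR to interactions (EJRI). They state that IES satisfies it up to one project under substitutes, and that PIES satisfies it up to one interaction set in general.

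The update has a side effect. Once some residents have their own lots, they stop contributing to the central one, which becomes more expensive for everyone else. Those who remain run out of money sooner, and this raises the price again. Our question is how much of a group's entitlement survives this process.

**Our contribution.**

- We give a two-voter counterexample to both proportionality statements of [3].
- We find the exact worst-case fraction that IES and PIES guarantee, and the exact FJR ratio of ES. The table lists these ratios, up to one project for ES and IES and up to one interaction set for PIES.
- We find the exact guarantee for a group that can afford its projects $\lambda$ times over. It is below $1$ for every $\lambda$.
- For submodular utilities of curvature at most $\kappa$, we show that the EJRI ratio of IES is $1-\kappa+O(\kappa^2)$.
- We give instances with substitutes where using IES in place of ES costs *every* voter about 45% of her utility.

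| Method | Utilities | EJRI ratio | FJR ratio |
|---|---|---|---|
| ES | additive | $1$ (known [12]) | $1-1/e$ |
| IES | substitutes, or any monotone submodular | $\gamma^*$ | $\gamma^*$ |
| PIES | substitutes, or any non-decreasing interactions | $\gamma^*$ | $\gamma^*$ |

### 1.1 Related Work

**Evaluation of Equal Shares.** ES is due to Peters and Skowron [11]. Peters, Pierczyński and Skowron [12] extended it to additive utilities, introduced FJR, and showed that FJR outcomes exist although ES may fail to return one. FJR is strongly NP-hard to achieve for additive utilities [1]. Neoh and Teh [10] achieve it up to one project in polynomial time with a different rule, building on work of Frank and Peters, Ai, and Teh for approval utilities. ES satisfies a weakening of FJR in approval-based committee elections [6], but we know of no earlier determination of its FJR ratio.

The proof in [12] follows a group until its first member runs out of money. We build on this idea, but follow all the members. Instances where members run out one after another are used in [7] to bound their average utility under ES. Our instances must hold down even the best-off member.

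**Project interactions in PB.** The model is that of Jain, Sornat and Talmon [5]. Their work and that of Goyal et al. [4] concern welfare and incentives. The closest work to ours is [3]. An earlier version of that paper proves its EJR guarantee for voters who approve entire interaction sets. Our counterexamples do not concern that case.

**Interactions in other models.** For monotone submodular utilities, Munagala et al. [8] compute a $67.37$-approximate core in polynomial time. The core is stronger than FJR, and their result gives an FJR ratio of $1/67.37$, up to one arbitrary project. This is the best published ratio we know of for a polynomial-time method in that setting. For *divisible* projects and monotone concave utilities, Pyne and Verma [13] compute an $e/(e-1)$-approximate core. We use the basic inequality from the analysis of greedy submodular maximization [9], and the notion of curvature from [2].

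## 2 Preliminaries

A PB instance consists of:

- a set $P$ of projects with positive costs, and a budget $L$;
- a partition $\mathcal Z$ of $P$ into *interaction sets*;
- a set $V$ of $n$ voters. Voter $i$ has an approval set $v_i\subseteq P$ and, for each $Z\in\mathcal Z$, a non-decreasing *interaction function* $f_{iZ}$ with $f_{iZ}(0)=0$.

**Utilities.** The utility and marginal utility of voter $i$ are
$$u_i(W)=\sum_{Z\in\mathcal Z}f_{iZ}(|Z\cap v_i\cap W|),\qquad u_i(X|B)=u_i(B\cup X)-u_i(B).$$
Projects are *substitutes* if all the $f_{iZ}$ are concave. Utilities are then *submodular*: $u_i(p|B)$ does not increase as $B$ grows.

Our guarantees for IES allow any monotone submodular utilities with $u_i(\varnothing)=0$, so each voter may even have her own partition. Such a utility has *curvature* at most $\kappa$ if $u_i(p|B)\ge(1-\kappa)u_i(p)$ whenever $p\notin B$.

Our examples use the concave functions
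$$f^\kappa(k)=1+(1-\kappa)(k-1)\qquad(k\ge1),$$
which give curvature at most $\kappa$. Thus $f^0$ describes additive approval utilities, and $f^1$ describes *perfect substitutes*.

## 3 Aggregation Algorithms

Each voter starts with $b_i=L/n$, and the set $B$ of selected projects starts empty. The *candidates* of IES are the single projects outside $B$. The candidates of PIES are the nonempty subsets of $Z\setminus B$, for $Z\in\mathcal Z$.

The *qValue* of a candidate $X$ is the least $q$ such that
$$\sum_{i\in V}\min\{b_i,\;q\,u_i(X|B)\}\ge cost(X),$$
or $\infty$ if there is no such $q$. We call the left side the amount that $X$ *collects at price $q$*.

Each iteration selects a candidate of least qValue and charges every voter her term in the sum. The method returns $W=B$ once no candidate has a finite qValue. ES is IES with additive utilities. When ES is applied to ballots with interactions, it gives utility $1$ to each approved project, as in [3]. All our results hold under every tie-breaking rule.

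**Example 1.** There are two voters, $L=72$, and eight sets $Z_k=\{t_k,p_k\}$ of perfect substitutes.

| Projects | Cost of each | Approved by |
|---|---|---|
| $t_1,\dots,t_8$ | 9 | both voters |
| $p_1,\dots,p_4$ | 4 | voter 1 |
| $p_5,\dots,p_8$ | 4 | voter 2 |

Each $p_k$ has qValue $4$, each $t_k$ has qValue at least $4.5$, and each pair $Z_k$ has qValue at least $6.5$. Hence IES and PIES first buy all the $p_k$, leaving each voter with $20$.

Each $t_k$ is now useful to only one voter. Each voter buys two of them and ends with utility $6$. Funding $t_1,\dots,t_8$ would have given both voters utility $8$.

## 4 Proportionality

In this section we define the fraction of its entitlement that a group receives, and bound it from below. Section 5 gives the upper bounds.

### 4.1 Measuring Proportionality

**Definition 1 (Claims).** Let $\lambda,\beta>0$. A nonempty group $S$ has a *$\lambda$-claim* to $\beta$ through $T\subseteq P$ if
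$$|S|L/n\ge\lambda\cdot cost(T)\qquad\text{and}\qquad u_i(T)\ge\beta\ \text{ for all }i\in S.$$
The claim is an *EJRI claim* if $\beta=\alpha(T)$ for a set function $\alpha$ with $\alpha(\varnothing)=0$ and
$$\alpha(B\cup\{p\})-\alpha(B)=\min_{i\in S}u_i(p|B)\qquad\text{for all }p\in T,\ B\subseteq P\setminus\{p\}.$$

FJR [12] protects all $1$-claims, and EJRI [3] protects those that are EJRI claims.

**Definition 2 (Ratios).** The *pieces* of $T$ are its single projects for ES and IES, and the sets $T\cap Z$ for PIES. The *ratio* of a claim under outcome $W$ is the maximum of $u_i(W\cup X)/\beta$ over members $i\in S$ and pieces $X$.

The *FJR ratio* of a method on a class of instances is the infimum of the ratios of all $1$-claims. The *EJRI ratio* is the infimum over EJRI $1$-claims only.

The FJR ratio is at most the EJRI ratio. A method satisfying EJRI up to one project has EJRI ratio at least $1$.

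In Example 1, both voters together have an EJRI $1$-claim to $8$, with $\alpha(B)$ counting the interaction sets that meet $B$. Adding a project, or even a whole interaction set, gives a voter at most $7$. This contradicts both proportionality statements of [3].

The argument in [3] computes the price of a project in $T$ from the marginal utility of a single member. That price depends on all the members. In the example, voter 1 still values $t_5$ after $p_5$ is bought, yet its qValue doubles.

### 4.2 The Guarantee with Interactions

For $\lambda>0$, let $\Gamma(\lambda)$ be the value $\gamma\in(0,1)$ satisfying
$$\lambda\int_0^1x^{\gamma-1}e^{-\lambda(1-x)}\,dx=1,\qquad\text{equivalently}\qquad\sum_{k\ge0}\frac{\lambda^{k+1}}{k!\,(k+\gamma)}=e^\lambda.\tag{1}$$
It exists and is unique, since the first expression decreases continuously and strictly from $\infty$ to $1-e^{-\lambda}$ as $\gamma$ goes from $0$ to $1$. Numerically, $\gamma^*=\Gamma(1)\approx0.5497$ and $\Gamma(2)\approx0.77$.

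**Proposition 1.** *Every $\lambda$-claim has ratio at least $\Gamma(\lambda)$ under IES with monotone submodular utilities, and under PIES with arbitrary non-decreasing interaction functions.*

Both this bound and its tightness rest on three curves. Given $\lambda>0$ and $0<\gamma\le\Gamma(\lambda)$, define for $\theta\in[0,1]$
$$Y(\theta)=\lambda\int_0^1x^{\gamma-1}e^{-\lambda\theta(1-x)}\,dx,\qquad G(\theta)=\frac1{Y(\theta)}-\theta,\qquad h=\Big(\frac1Y\Big)'=-\frac{Y'}{Y^2}.$$
Differentiating under the integral gives $0<-Y'<\lambda Y$. Integrating the $x$-derivative of $x^\gamma e^{-\lambda\theta(1-x)}$ over $[0,1]$ gives $\lambda=\gamma Y+\theta(Y'+\lambda Y)$. These two facts rearrange to
$$0<hY<\lambda,\qquad\gamma-h=G\cdot(\lambda-hY).\tag{2}$$

At any zero of $G$ we have $G'=h-1=\gamma-1<0$. Also $G(0)=\gamma/\lambda>0$, and $G(1)\le0$ because $Y(1)\ge1$. So $G$ has exactly one zero $\theta_0\in(0,1]$, and $\theta_0=1$ exactly when $\gamma=\Gamma(\lambda)$. On $[0,\theta_0)$ we have $G>0$, $h<\gamma$ and $G'<0$.

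The curves describe the worst case. The member who runs out of money after a fraction $\theta$ of her group buys $h(\theta)$ units of utility early, at price $Y(\theta)$. She buys another $\gamma-h(\theta)$ units late, at price $1/G(\theta)$. By (2), she spends exactly $\lambda$.

*Proof of Proposition 1.* Let $s=|S|$. Rescaling money, or rescaling all utilities by a common factor, does not change the outcome. We may therefore assume $\beta=1$ and $cost(T)=s$, so that each voter starts with at least $\lambda$.

Suppose the proposition fails. Then there is $\gamma<\Gamma(\lambda)$ with
$$u_i(W\cup X)<\gamma\qquad\text{for all }i\in S\text{ and all pieces }X.\tag{3}$$

**Step 1: indexing the run by price.** For $\rho>0$, let $B_\rho$ be the set selected before the first iteration whose qValue is at least $\rho$. If there is no such iteration, let $B_\rho=W$. Put $x_i(\rho)=u_i(B_\rho)$. This is a non-decreasing step function, bounded by $u_i(W)<\gamma$. Define $\rho_i$ by
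$$\int_0^{\rho_i}(\gamma-x_i(r))\,dr=\lambda.$$
Number the members so that $\rho_1\le\dots\le\rho_s$, and call $i$ *active at* $\rho$ if $\rho\le\rho_i$.

Consider an iteration that contributes to $B_\rho$ and gives voter $i$ a gain $\Delta$. Let $r<\rho$ be the largest qValue selected up to and including that iteration. She pays at most $r\Delta$, and the iteration adds $(\rho-r)\Delta$ to $\int_0^\rho x_i$. Thus a member active at $\rho$ has paid for $B_\rho$ at most
$$\rho x_i(\rho)-\int_0^\rho x_i(r)\,dr\;\le\;\lambda-\rho(\gamma-x_i(\rho)).\tag{4}$$
By (3), she still has at least $\rho(\gamma-x_i(\rho))\ge\rho\,u_i(X|B_\rho)$ for every piece $X$.

At $B_\rho$ no candidate has qValue below $\rho$. By continuity, none collects more than its cost at price $\rho$. Hence every piece satisfies
$$\rho\sum_{i\text{ active}}u_i(X|B_\rho)\le cost(X\setminus B_\rho).\tag{5}$$
Moreover,
$$\sum_Xu_i(X|B_\rho)\ge u_i(T|B_\rho)\ge1-x_i(\rho).$$
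The first inequality is submodularity for IES, and additivity across interaction sets for PIES. Summing (5) over the pieces gives $\rho\sum_{i\text{ active}}(1-x_i(\rho))\le s$.

Let $w_i(r)=\gamma-x_i(r)$ for $r\le\rho_i$, and $w_i(r)=0$ afterwards. Each $w_i$ is non-increasing, takes values in $[0,\gamma]$, and has integral $\lambda$. Write $\bar w=\frac1s\sum_iw_i$. If exactly $k$ members are inactive at $r$, the inequality just proved reads
$$\bar w(r)+(1-\gamma)(1-k/s)\le1/r.\tag{6}$$

**Step 2: a barrier for the price.** Let $\varphi(\theta)=G(\theta)-(1-\gamma)(1-\theta)$. Then $\varphi'=h-\gamma<0$ on $[0,\theta_0)$. Since $\theta_0<1$, we have $\varphi(\theta_0)<0$. Define $R$ on $(\varphi(\theta_0),\infty)$ by
$$R(\varphi(\theta))=\frac1{G(\theta)}\quad(0\le\theta<\theta_0),\qquad R(y)=\frac1{y+1-\gamma}\quad(y\ge\varphi(0)).$$
This function is continuous and strictly decreasing.

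Since $\varphi(\theta)+\gamma\theta=1/Y(\theta)-(1-\gamma)\ge\varphi(0)$, we have $R(\varphi(\theta)+\gamma\theta)=Y(\theta)$. It follows that
$$\int_{\varphi(\theta)}^{\varphi(\theta)+\gamma\theta}R(y)\,dy=\lambda\theta\qquad(0\le\theta<\theta_0).\tag{7}$$
Indeed, both sides vanish at $0$, and by (2) the left side has derivative $hY+(\gamma-h)/G=\lambda$.

**Step 3: the run cannot cross the barrier.** Let $U_j=\frac1s\sum_{i>j}w_i(\rho_j)$. We prove by induction on $j=1,\dots,s$ that
$$j/s<\theta_0\qquad\text{and}\qquad U_j\le\varphi(j/s).\tag{8}$$

Assume (8) for all smaller indices. We first show that $r\le R(\bar w(r))$ for every $r\le\rho_j$. Let $k<j$ be the number of members inactive at $r$. If $k\ge1$, then $\bar w(r)\le U_k\le\varphi(k/s)<\varphi(0)$. There are two cases:

1. If $\bar w(r)\ge\varphi(0)$, then $k=0$, and (6) is the required bound.
2. Otherwise $\bar w(r)=\varphi(\theta)$ for some $\theta\in[k/s,\theta_0)$. Then (6) gives $1/r\ge\varphi(\theta)+(1-\gamma)(1-\theta)=G(\theta)$, as required.

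Now let $F=\frac1s\sum_{i\le j}w_i$. This function is at most $\gamma j/s$ and vanishes after $\rho_j$. It satisfies $F(r)+U_j\le\bar w(r)$ for $r\le\rho_j$. So $F(r)>y\ge0$ implies $r\le R(U_j+y)$. Integrating over level sets,
$$\frac{\lambda j}s=\int_0^\infty F(r)\,dr\le\int_0^{\gamma j/s}R(U_j+y)\,dy.$$
Thus $R$ has mean at least $\lambda/\gamma$ on $[U_j,\,U_j+\gamma j/s]$.

Take any $\theta\in(0,\theta_0)$ with $\theta\le j/s$. By (7), $R$ has mean exactly $\lambda/\gamma$ on $[\varphi(\theta),\,\varphi(\theta)+\gamma\theta]$. An interval that starts strictly later and is at least as long has a strictly smaller mean. Therefore $0\le U_j\le\varphi(\theta)$ for every such $\theta$. As $\varphi(\theta_0)<0$, this forces $j/s<\theta_0$. Taking $\theta=j/s$ then proves (8).

For $j=s$, (8) gives $1<\theta_0$, a contradiction. ∎

### 4.3 Additive Utilities and Weak Substitutes

The proof above ignores what the group has already paid for projects of $T$. Counting these payments gives better bounds when substitution is absent or weak. The proofs are in the Appendix.

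**Proposition 2.** *Under ES with additive utilities, every $\lambda$-claim has ratio at least $1-e^{-\lambda}$.*

**Proposition 3.** *Under IES with monotone submodular utilities of curvature at most $\kappa$, every EJRI $1$-claim has ratio at least $1/(1+\kappa)$.*

## 5 Worst-Case Analysis

We now construct instances with two kinds of projects, *shared* and *local*. Voters spend all their money on local projects, because some local project is always a better deal than every shared one.

### 5.1 Tight Instances

Arrange the local projects in a sequence of *rounds*. The *rate* of a local project is its cost divided by its number of approvers. Given a round, let $B$ be the union of the earlier rounds. For a shared project $t$, let $M(t)$ be the sum of $u_i(t|B)$ over the voters who approve some local project outside $B$.

**Proposition 4.** *Suppose an instance with substitutes satisfies the following conditions.*

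- *(a) Given any set of other local projects, a local project has marginal utility $1$ for each of its approvers.*
- *(b) For each voter, the rates of the local projects she approves sum to $L/n$.*
- *(c) In each round, $rate(p)\cdot M(t)<cost(t)$ for every $p$ in the round and every shared $t$.*

*Then IES and PIES select exactly the local projects and spend the entire budget.*

*Proof.* Assume inductively that only local projects have been selected, with every approver paying the rate. By (a) and (b), each remaining local project has qValue equal to its rate. Let $q$ be the least such rate.

Only voters who approve a remaining local project have money. Apply (c) to the earliest incomplete round. By submodularity, every shared project collects less than its cost at price $q$. A local project collects at most its cost at price $q$, with equality only if its rate is $q$.

Again by submodularity, a bundle collects at most the sum of what its projects collect. So either method selects only local projects of rate $q$, and by (a) and (b) each approver pays $q$ for each of them. Once all local projects are selected, no money remains. ∎

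**Making the costs equal.** Suppose in addition that each local project has one approver, that all rates are rational, and that all shared projects have the same integer cost $c$. Choose a positive integer $D$ such that $cD/q$ is an integer for every rate $q$. Let $C$ be a common multiple of these integers. Modify the instance as follows.

- Create $C$ *districts*, each containing $D$ copies of every voter. The budget per voter is unchanged.
- Give each district its own copy of each shared project, approved by that district's copies of the original approvers.
- For a local project of rate $q$, split the $CD$ copies of its approver into blocks of size $cD/q$. Give each block its own copy of the project.

Every copy costs $cD$ and keeps the interaction set of its original. Local copies also keep their round. Rates are unchanged, and $M(t)$ and $cost(t)$ are both multiplied by $D$. Hence (a)–(c) still hold.

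**Proposition 5.** *Let $\lambda>0$ be rational, let $\kappa\in(0,1]$ satisfy $\Gamma(\lambda\kappa)<\kappa$, and let $\varepsilon>0$. For all large $N$ there is an instance with equal costs and all interaction functions equal to $f^\kappa$ with the following properties. Some group has an EJRI $\lambda$-claim to $N$, through $N$ projects in distinct interaction sets. IES and PIES spend the entire budget and give every voter utility at most $(\Gamma(\lambda\kappa)/\kappa+\varepsilon)N$.*

The condition on $\kappa$ holds when $\kappa=1$. It also holds when $\lambda=1$, since $\Gamma(\mu)<\mu$ for every $\mu>0$. To see this, note that the curve $Y$ with parameters $\mu$ and $\Gamma(\mu)$ satisfies $\mu/\Gamma(\mu)=Y(0)>Y(1)=1$.

*Proof.* Use the curves $Y,G,h$ with parameters $\lambda\kappa$ and $\gamma=\Gamma(\lambda\kappa)$. Then $Y(1)=1$, and on $[0,1]$ we have $0\le G\le1$ and $0<h\le\gamma$. Decrease $\varepsilon$ if necessary so that $\gamma/\kappa+\varepsilon<\min\{1,\lambda\}$. Set
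$$K=\lfloor(\gamma/\kappa+\varepsilon)N\rfloor,\qquad h_j=\lfloor Nh(j/N)/\kappa\rfloor\quad(j=1,\dots,N).$$
For large $N$ we have $h_j<K<N$.

**Voters and projects.** There are $N^2$ voters $(j,a)$, where $j\in\{1,\dots,N\}$ is the *class* and $a$ is a residue modulo $N$. Each has budget $\lambda N$.

There are $N$ interaction sets $Z_a$. Each contains one shared project $t_a$, which costs $N^2$ and is approved by everyone. Voter $(j,a)$ is also the only approver of $K$ local projects, the $k$-th of which lies in $Z_{a+k}$. These sets are distinct, so (a) holds.

**Rounds.** Round $(j,k)$ consists of the $k$-th local projects of the voters in class $j$. The rounds come in two phases:

1. for $j=N,N-1,\dots,1$, the rounds $(j,1),\dots,(j,h_j)$;
2. for $j=1,2,\dots,N$, the rounds $(j,h_j+1),\dots,(j,K)$.

A class that has had $k<K$ rounds contributes $N-\kappa k$ to $M(t)$, for every shared $t$. A class that has had all $K$ rounds contributes nothing. So $M=M(t)$ is positive and does not depend on $t$. Condition (c) asks that the rate of each round be below its *cap* $N^2/M$.

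**Adding up the caps.** Fix a class $j$ and let $\theta=j/N$. Error terms below are uniform over all rounds as $N\to\infty$. Since $h=(1/Y)'$ is continuous,
$$\frac\kappa{N^2}\sum_{l>j}h_l=\int_\theta^1h+o(1)=1-\frac1{Y(\theta)}+o(1).$$
In the first-phase rounds of class $j$, this gives $M/N^2=1/Y(\theta)+o(1)$. In its second-phase rounds, the classes below $j$ contribute nothing, so $M/N^2=G(\theta)+o(1)$.

Put $\sigma=\lambda-hY/\kappa$, with the curves evaluated at $\theta$. By (2), $0<\sigma<\lambda$ and $(\gamma-h)/\kappa=\sigma G$. So for some positive $\eta=o(1)$, the sum of the caps of class $j$, divided by $N$, is at least
$$\frac{hY}\kappa-\eta+\frac{\sigma G+\varepsilon-\eta}{G+\eta}=\lambda-\eta+\frac{\varepsilon-(1+\sigma)\eta}{G+\eta}\ge\lambda+\varepsilon-o(1).\tag{9}$$

**Rates.** The very first round has cap $1$, and we give it rate $1/2$. Every later round has a cap above $1$, and we give it a rational rate strictly between $1$ and its cap. By (9) and $K<\lambda N$, we can do this so that the rates of each class sum to exactly $\lambda N$. Now (b) and (c) hold.

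Make the costs equal as described above. By Proposition 4, the budget is exhausted and every voter has utility $K$.

**The claim.** Let $S$ be one district and $T$ its $N$ shared projects. The budget of $S$ is $\lambda\cdot cost(T)$. Define
$$\alpha(B)=(1-\kappa)|B\cap T|+\kappa\cdot\Big|\Big\{Z:\ B\cap Z\cap\textstyle\bigcup_{i\in S}v_i\ne\varnothing\Big\}\Big|.$$
Let $t\in T\setminus B$. If $B$ contains a project from the interaction set of $t$ that a member of $S$ approves, then the increment of $\alpha$ at $t$ and $\min_{i\in S}u_i(t|B)$ both equal $1-\kappa$. Otherwise both equal $1$. Hence $S$ has an EJRI $\lambda$-claim to $\alpha(T)=N$. ∎

A variant of this construction, given in the Appendix, matches Proposition 2.

**Proposition 6.** *Let $\lambda>0$ be rational and $\varepsilon>0$. For all large $N$ there is an instance with equal costs and additive approval utilities in which $V$ has a $\lambda$-claim to $N$, while ES spends the entire budget and gives every voter utility at most $(1-e^{-\lambda}+\varepsilon)N$.*

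In these instances, adding a piece raises a voter's utility by at most $1$, which is negligible compared with $N$. The same would be true of any fixed number of pieces. Thus Propositions 1 and 2 are tight for every rational $\lambda$. By continuity they are tight for every $\lambda>0$, since a $\lambda$-claim is also a claim for all smaller values. The loss cannot be repaired by spending leftover money, because there is none.

**Corollary 1.**

1. *The FJR and EJRI ratios of IES equal $\gamma^*$, both for substitutes and for monotone submodular utilities.*
2. *The FJR and EJRI ratios of PIES equal $\gamma^*$, both for substitutes and for arbitrary non-decreasing interaction functions.*
3. *The FJR ratio of ES equals $1-1/e$, both for additive utilities and for approval utilities with equal costs.*
4. *For monotone submodular utilities of curvature at most $\kappa\in(0,1]$, the EJRI ratio of IES lies between $1/(1+\kappa)$ and $\Gamma(\kappa)/\kappa<1$. Both bounds are $1-\kappa+O(\kappa^2)$.*

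*Proof.* Combine Propositions 1–3 with Propositions 5 and 6 at $\lambda=1$. For the last assertion, the series in (1) gives $0\le e^\kappa-\kappa/\Gamma(\kappa)\le\kappa(e^\kappa-1)$. ∎

### 5.2 Welfare

In [3], an example with complementary projects shows that ES can have higher welfare than IES. Our construction shows that this also happens under substitutes, and for all voters at once.

**Proposition 7.** *For every $\varepsilon>0$ and all large $N$, there is an instance with equal costs and perfect substitutes in which every voter has utility at least $N-1$ under ES, and at most $(\gamma^*+\varepsilon)N$ under IES and PIES.*

*Proof.* Take the instance of Proposition 5 with $\lambda=\kappa=1$. ES starts by buying the first round at price $1/2$, which leaves every voter with at least $N-1/2$.

Every other local project has qValue above $1$. Since ES ignores interactions, a shared project has qValue $1$ as long as every voter in its district has at least $1$ left. So ES buys at least $N-1$ shared projects in each district. They lie in distinct interaction sets, and give every voter true utility at least $N-1$. ∎

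The constant cannot be lowered. Whenever ES gives all voters at least $N-1$, its outcome gives $V$ a $1$-claim to $N-1$, and Proposition 1 applies.

## 6 Conclusion and Future Work

Running Equal Shares on marginal utilities does not preserve proportionality. It preserves exactly a $\gamma^*\approx0.55$ fraction of a group's entitlement, up to one project for IES under submodular utilities, and up to one interaction set for PIES. The worst case already occurs with equal costs, perfect substitutes and a group that unanimously approves its projects. Arbitrary costs and the stronger claims of FJR cause no further loss, and for IES neither do personal partitions.

Three questions remain. For curvature strictly between $0$ and $1$, our bounds agree only to first order, and we do not know whether $\Gamma(\kappa)/\kappa$ is the exact EJRI ratio. Our tight instances have large interaction sets, so the ratio may be better when their size is bounded. Finally, we have not shown tightness for variants that rerun the method with increased virtual budgets.

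## References

1. C. Baharav, J. de Raaij, A. Totschnig. The complexity of justified representation with additive utilities. arXiv:2609.02030, 2026.
2. M. Conforti, G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm: tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics* 7, 1984.
3. R. Fairstein, R. Meir, K. Gal. Proportional participatory budgeting with projects interaction. arXiv:2106.05360. Earlier version: Proportional participatory budgeting with substitute projects.
4. M. Goyal, S. Sarmasarkar, A. Goel. A mechanism for participatory budgeting with funding constraints and project interactions. arXiv:2305.11296, 2023.
5. P. Jain, K. Sornat, N. Talmon. Participatory budgeting with project interactions. IJCAI 2020.
6. Y. H. Kalayci, J. Liu, D. Kempe. Full proportional justified representation. arXiv:2501.12015, 2025.
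7. M. Lackner, P. Skowron. *Multi-Winner Voting with Approval Preferences*. Springer, 2023.
8. K. Munagala, Y. Shen, K. Wang, Z. Wang. Approximate core for committee selection via multilinear extension and market clearing. SODA 2022.
9. G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, 1978.
10. T. Y. Neoh, N. Teh. Strengthening proportionality in participatory budgeting with additive utilities. arXiv:2609.08888, 2026.
11. D. Peters, P. Skowron. Proportionality and the limits of welfarism. EC 2020.
12. D. Peters, G. Pierczyński, P. Skowron. Proportional participatory budgeting with additive utilities. NeurIPS 2021.
13. S. Pyne, P. Verma. Approximating the core: algorithms, hardness, and applications to pluralistic alignment. arXiv:2612.10875, 2026.

## Appendix: Omitted Proofs

**A common inequality.** Run IES with monotone submodular utilities, and normalize as in the proof of Proposition 1. Let $\gamma<1$ be any number satisfying (3). If there is none, the ratio is at least $1$ and Propositions 2 and 3 hold. Otherwise it suffices to bound every such $\gamma$ from below.

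Step 1 used no other assumption on $\gamma$, so we keep its notation and conclusions. Budgets and marginal utilities never increase, so the selected qValues are non-decreasing.

Fix $\rho$. For $p\in B_\rho$, let $q_p$ be its qValue and $\Delta_i(p)$ its marginal utility to $i$ when it was selected. For $p\notin B_\rho$, let $q_p=\rho$ and $\Delta_i(p)=u_i(p|B_\rho)$.

For an active member, $\sum_{p\in B_\rho}q_p\Delta_i(p)$ equals the left side of (4), and so is at most $\lambda$. She therefore paid each of these amounts in full. Hence every $t\in T$ satisfies
$$\sum_{i\text{ active}}q_t\Delta_i(t)\le cost(t),$$
where for $t\notin B_\rho$ we use (5). For $r\le\rho$, we have $t\notin B_r$ exactly when $r\le q_t$. Summing over $T$ gives
$$\sum_{i\text{ active at }\rho}\ \int_0^\rho\sum_{t\in T\setminus B_r}\Delta_i(t)\,dr\le s.\tag{10}$$

*Proof of Proposition 2.* By additivity, the integrand in (10) is
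$$u_i(T\setminus B_r)\ge1-x_i(r)=(1-\gamma)+(\gamma-x_i(r)).$$
The function $\gamma-x_i$ is non-increasing, so its mean on $(0,\rho]$ is at least $\lambda/\rho_i$ whenever $\rho\le\rho_i$.

Put $y_i=1-\gamma+\lambda/\rho_i$. Then (10) at $\rho=\rho_j$ gives $\rho_j\sum_{i\ge j}y_i\le s$, that is,
$$y_j\ge z_j,\qquad\text{where }z_j=1-\gamma+\frac\lambda s\sum_{i\ge j}y_i.$$
Therefore $z_{j+1}=z_j-\lambda y_j/s\le(1-\lambda/s)z_j\le e^{-\lambda/s}z_j$.

The definition of $\rho_1$ gives $\lambda\le\gamma\rho_1$, so $z_1\le y_1\le1$. We conclude that $1-\gamma=z_{s+1}\le e^{-\lambda}$. ∎

*Proof of Proposition 3.* Here $\lambda=1$. Take $\rho=\rho_1$, so that all members are active. Fix $r\le\rho$, and let $A=T\cap B_r$ and $O=B_\rho\setminus T$.

List the projects of $T\setminus A$ that lie in $B_\rho$ in order of selection, followed by the rest. Each $\Delta_i(t)$ is a marginal utility with respect to a set contained in the union of $A$, $O$ and the predecessors of $t$. By submodularity and telescoping,
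$$\sum_{t\in T\setminus A}\Delta_i(t)\ge u_i(T|A\cup O)=u_i(T|A)+u_i(O|T)-u_i(O|A).$$

Telescoping in Definition 1 gives $u_i(T|A)\ge\alpha(T)-\alpha(A)$ and $\alpha(A)\le u_1(A)\le x_1(r)$. Curvature and submodularity give
$$u_i(O|T)\ge(1-\kappa)\sum_{p\in O}u_i(p)\ge(1-\kappa)\,u_i(O|A).$$
Finally, $u_i(O|A)\le u_i(W)<\gamma$. So each integrand in (10) is at least $1-x_1(r)-\kappa\gamma$, and
$$1\ge\int_0^{\rho_1}\big(1-\kappa\gamma-x_1(r)\big)\,dr=1+\rho_1\big(1-(1+\kappa)\gamma\big).$$
Hence $\gamma\ge1/(1+\kappa)$. ∎

*Proof of Proposition 6.* Let $\gamma=1-e^{-\lambda}$, assume $\varepsilon<1-\gamma$, and put
$$h(\theta)=1-e^{-\lambda\theta},\qquad G(\theta)=\int_\theta^1(1-h)=\frac{\gamma-h(\theta)}\lambda\in[0,1].$$
Set $K=\lfloor(\gamma+\varepsilon)N\rfloor$ and $h_j=\lfloor Nh(j/N)\rfloor$. Use the voters, projects and rounds of Proposition 5 with three changes:

- all interaction functions are $f^0$, so (a) holds;
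- each voter has budget $\lambda(N+1)$;
- voter $(j,a)$ does not approve $t_{a+1},\dots,t_{a+h_j}$.

Give every first-phase round the rate $1/N$. Condition (c) holds for these rounds because $M\le N^2$.

In a second-phase round of class $j$,
$$M=\sum_{l\ge j}(N-h_l)=N^2\big(G(j/N)+o(1)\big).$$
There are $K-h_j=N(\lambda G(j/N)+\varepsilon+o(1))$ such rounds, all with the same cap. As in (9), these caps sum to at least $(\lambda+\varepsilon-o(1))N$. Give each of these rounds the rate
$$\frac{\lambda(N+1)-h_j/N}{K-h_j}.$$
For large $N$ this is positive and below the cap, so (b) and (c) hold.

Let $T$ consist of the shared projects and the first-phase local projects. Every voter approves exactly $N$ projects of $T$, and $cost(T)\le N^3+N^2=L/\lambda$. So $V$ has a $\lambda$-claim to $N$.

Now make the costs equal, and replace $T$ by all copies of its projects. Both $L$ and $cost(T)$ are multiplied by $CD$, and every voter still approves $N$ projects of $T$, so the claim remains. By Proposition 4, ES spends the entire budget and gives every voter utility $K$. ∎
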